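\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\title{The Price of the Adaptive Randomization Test:\\ The Exact Worst-Case Cost in Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive randomization test (ART) of Ham and Qiu tests whether a factor $X$ affects a response $Y$ given other factors $Z$ in an adaptive experiment. It holds all responses fixed, and it forbids $Z$ from adapting to earlier values of $X$. We determine exactly how much these restrictions can cost. We consider experiments of fixed size with a stationary response and no carryover effects. The experimenter designs the ART, may draw its design at random in advance, and may randomize the test. Against any class of alternatives, if some valid level-$\alpha$ test has power $1-\beta$ with $n$ adaptively chosen samples, then some ART has the same level and power with $\kappa(\alpha,\beta)\,n$ samples. Here $\kappa(\alpha,\beta)$ is the number of samples that an ART needs in a two-arm Bernoulli experiment with success probabilities $\alpha$ and $1-\beta$. Our main result is that this factor cannot be improved for any $0<\alpha<1-\beta<1$. We construct artificial classes of alternatives, with binary $X$ and $Y$, on which every ART needs nearly $\kappa(\alpha,\beta)$ times as many samples as an exact conditional randomization test that lets $Z$ adapt to $X$. For fixed $\beta$ and $\alpha\to0$, the factor is asymptotic to $\log(1/\alpha)$ divided by an explicit channel capacity. At level $0.05$ and power $0.8$ it lies between $6$ and $9$.
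\end{abstract}

\tableofcontents

\section{Introduction}

Experimenters often want to know whether a factor $X$ has any effect on a response $Y$ once the remaining factors $Z$ are held fixed. The conditional randomization test (CRT) of \citet{candes} answers this question using only the known distribution of the design. \citet{hamqiu} extended it to experiments in which each $(X_t,Z_t)$ is chosen in light of the earlier data. In a normal means model and in conjoint studies, they found that their adaptive randomization test (ART) can be considerably more powerful than the CRT with \textit{iid} sampling.

The ART gives up two things. First, it conditions on the whole sequence of responses. It therefore makes no use of the fact that, under the null, responses at the same level of $Z$ are identically distributed. Second, it does not let $Z$ adapt to earlier values of $X$. Ham and Qiu prove that their resamples are exchangeable with the data only under this second restriction, and they close by suggesting that another resampling procedure might avoid it. Later work has relaxed both restrictions \citep{nair,freidling}.

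This leaves the question of how much there is to gain. Suppose that one experimenter may use any design and any valid test, while another must use an ART but may design it freely. By what factor can their sample sizes differ?

\subsection{Our Contributions and Overview}

We compute the worst-case factor exactly. For $0<\alpha<1-\beta<1$, let $\kappa(\alpha,\beta)$ be the smallest sample size at which a level-$\alpha$ ART has power $1-\beta$ in a two-arm Bernoulli experiment with success probabilities $\alpha$ and $1-\beta$. Theorem~\ref{thm:main} states that, at level $\alpha$ and power $1-\beta$,
\[
\sup_{\cF}\ \frac{\text{samples needed by the best ART against }\cF}{\text{samples needed by the best valid adaptive test against }\cF}\ =\ \kappa(\alpha,\beta),
\]
where $\cF$ ranges over all classes of alternatives for which the denominator is finite. The definitions are in Sections~\ref{sec:related} and~\ref{sec:art}.

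The upper bound comes from a simple conversion (Section~\ref{sec:method}). We run the competing experiment several times, secretly replace $X$ by a control level throughout some of the runs, and check whether the competing test can tell which runs these were. The loss does not depend on the sample size, the number of factors, or the class of alternatives.

The lower bound is the main work (Section~\ref{sec:hard}). We construct alternatives on which no ART can do appreciably better than this conversion, whatever its design and test statistic. Both $X$ and $Y$ are binary. The competing test is itself an exact randomization test given $(\bZ,\bY)$, and its resamples are easy to draw. Hence the whole factor $\kappa(\alpha,\beta)$ can be caused by the rule that $Z$ may not adapt to $X$.

Section~\ref{sec:bern} evaluates the factor. For fixed $\beta$, it is asymptotic to $\log(1/\alpha)/C_\beta$ as $\alpha\to0$, where $C_\beta=\log\{1+(1-\beta)\beta^{\beta/(1-\beta)}\}$. We also show that $6\le\kappa(0.05,0.2)\le9$. Section~\ref{sec:end} concludes, and all proofs are in the appendices.

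\subsection{Related Works and Setting}
\label{sec:related}

The closest work after \citet{hamqiu} is that of \citet{nair}. Their weighted randomization tests apply to a wider range of designs and can exploit stationarity. They point out that the ART is powerless under a deterministic assignment rule, and they show by simulation that their tests can have power there. \citet{freidling} treat multi-stage experiments in which recruitment depends on earlier treatments, by conditioning on the selections that were made. Both papers compare tests on a given design. Such comparisons do not bound the loss of an experimenter who chooses the design with the ART in mind. To our knowledge, neither a general upper bound nor a matching lower bound on that loss was known.

For \textit{iid} data, \citet{katsevich} identify the most powerful CRT statistic against a point alternative. \citet{imbens} and \citet{sandoval} design adaptive experiments for testing a global null in bandit models, using martingale arguments for validity. They do not compare their procedures with the best randomization test.

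We borrow several ideas. Assigning whole blocks of time to control is the idea of a switchback design \citep{switchback}. For designs without feedback, the linear program in Definition~\ref{def:V} is equivalent to that of \citet{matthews} for non-signalling codes, which he showed to attain the converse of \citet{ppv}. Our asymptotic evaluation of it is the classical argument for channels with feedback \citep{wolfowitz}. Lemma~\ref{lem:hide} belongs to the line of lower bounds for finding a biased coin among many \citep{jamieson}, and the extra cost of an unknown scale is familiar from property testing \citep{goldreich}. From cryptography we take random challenges, proofs by a sequence of slightly different experiments \citep{bellare}, and the collision argument behind the leftover hash lemma \citep{ill}.

Our setting is that of \citet{hamqiu}. The variables take values in standard Borel spaces $\mathcal X,\mathcal Z,\mathcal Y$. At each time $t=1,\dots,n$ the experimenter chooses $(X_t,Z_t)$ and observes $Y_t\sim f(\cdot\mid X_t,Z_t)$. The \emph{response model} $f$ depends neither on $t$ nor on the past, and $n$ is fixed. We write $\bX=X_{1:n}$, and likewise $\bZ$ and $\bY$. The null hypothesis is
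\[
H_0:\quad f(\cdot\mid x,z)=f(\cdot\mid x',z)\quad\text{for all }x,x'\in\mathcal X,\ z\in\mathcal Z .
\]

\begin{definition}[Adaptive test]
An \emph{adaptive test} with $n$ samples consists of a random seed $\omega$, rules $(X_t,Z_t)=A_t(\omega,Y_{1:t-1})$, and a decision $\Psi(\omega,\bY)\in\{0,1\}$, where $1$ means rejection. It is \emph{valid at level $\alpha$} if $\PP_f(\Psi=1)\le\alpha$ for every $f$ in $H_0$. It is an \emph{exact conditional test} of level $\alpha$ if $\PP_f(\Psi=1\mid\bZ,\bY)\le\alpha$ almost surely for every $f$ in $H_0$.
\end{definition}

Earlier values of $X$ and $Z$ are functions of the seed and the earlier responses. This definition therefore covers every sequential design followed by any test.

\subsection{The Adaptive Randomization Test (ART)}
\label{sec:art}

The ART requires the following condition, which is Assumption~1 of \citet{hamqiu}.

\begin{assumption}[No adaptation of $Z$ to $X$]
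\label{as:main}
The design draws $Z_t\sim h_t(\cdot\mid Z_{1:t-1},Y_{1:t-1})$ and then $X_t\sim g_t(\cdot\mid X_{1:t-1},Z_{1:t},Y_{1:t-1})$, for known kernels $h_t$ and $g_t$.
\end{assumption}

Given $(\mathbf z,\mathbf y)$, a resample $\tilde\bX$ is drawn sequentially from $\tilde X_t\sim g_t(\cdot\mid\tilde X_{1:t-1},z_{1:t},y_{1:t-1})$. The ART $p$-value is computed from the rank of a statistic $T(\bX,\bZ,\bY)$ among its resampled values. To optimize over all statistics at once, we use the following definition.

\begin{definition}[ART]
\label{def:art}
A \emph{level-$\alpha$ ART} consists of a seed $U$ drawn before the experiment, a design that satisfies Assumption~\ref{as:main} for each value $u$ of $U$, and a rejection probability $\varphi(u,\mathbf x,\mathbf z,\mathbf y)\in[0,1]$ such that
\begin{equation}
\label{eq:level}
\EE\,\varphi(u,\tilde\bX,\mathbf z,\mathbf y)\le\alpha\qquad\text{for all }u,\mathbf z,\mathbf y .
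\end{equation}
\end{definition}

Rejecting when the ART $p$-value is at most $\alpha$ satisfies \eqref{eq:level}, for any statistic and any number of resamples. Conversely, a function $\varphi$ satisfying \eqref{eq:level} corresponds to a randomized statistic $T\sim\text{Bernoulli}(\varphi)$ compared with its exact resampling distribution. The seed $U$ fits the original framework if it is recorded in $Z_1$ as an extra factor with no effect. These conventions only strengthen our lower bound. Our upper bound uses them.

\section{Methodology}
\label{sec:method}

\subsection{Public and Private Seeds}

It helps to view an ART as a procedure with a secret. The secret may influence $X$ and the final decision, but it may not enter the rule for $Z$.

\begin{definition}[Two-seed procedure]
A \emph{two-seed procedure} of level $\alpha$ has a public seed $U$, an independent private seed $\Xi$, rules
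\[
Z_t=\zeta_t(U,Y_{1:t-1}),\qquad X_t=\chi_t(U,\Xi,Y_{1:t-1}),
\]
and a decision $\psi(U,\Xi,\bY)\in\{0,1\}$ such that
\begin{equation}
\label{eq:twoseed}
\PP\{\psi(u,\Xi,\mathbf y)=1\}\le\alpha\qquad\text{for all fixed }u,\mathbf y .
\end{equation}
\end{definition}

\begin{lemma}[Two-seed form of the ART]
\label{lem:seed}
For every level-$\alpha$ ART there is a two-seed procedure of level $\alpha$ with the same sample size and the same rejection probability under every $f$. The converse holds whenever $\Xi$ takes finitely many values.
\end{lemma}

\subsection{The Bernoulli Benchmark}

In the \emph{Bernoulli model} with parameters $0\le a\le b\le1$ there is no $Z$, both $X$ and $Y$ are binary, and $f(1\mid0)=a$, $f(1\mid1)=b$. Consider a two-seed procedure with $m$ samples, and fix its public seed. The private seed then selects an assignment rule $\chi$, which maps binary strings of length less than $m$ to $\{0,1\}$, and a rejection set $R\subseteq\{0,1\}^m$.

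\begin{definition}[Benchmark power and sample size]
\label{def:V}
Let $V_m(\alpha;a,b)$ be the maximum of $\PP(Y_{1:m}\in R)$ in the Bernoulli model, over all distributions of $(\chi,R)$ with $\PP(\mathbf y\in R)\le\alpha$ for every fixed $\mathbf y\in\{0,1\}^m$. For $0<\alpha<1-\beta<1$, let
\[
\kappa(\alpha,\beta)=\min\{m:\ V_m(\alpha;\alpha,1-\beta)\ge1-\beta\}.
\]
\end{definition}

Thus $V_m$ is the value of a finite linear program. By Lemma~\ref{lem:seed}, it is the largest power of a level-$\alpha$ ART with $m$ samples in this model. It is nondecreasing in $m$, and $V_0=\alpha$. A union bound over $\mathbf y$ and a coupling of the responses give, respectively,
\begin{equation}
\label{eq:Vfacts}
V_m(\alpha;a,b)\le2^m\alpha,\qquad
|V_m(\alpha;a,b)-V_m(\alpha;a',b')|\le m\max\{|a-a'|,|b-b'|\}.
\end{equation}
If the $X_t$ are fair coins, the number of times that $X_t=Y_t$ is binomial. Its success probability is $(1+b-a)/2$ in the data and $1/2$ in a resample. Hence $V_m\to1$ when $a<b$, and $\kappa$ is finite.

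\subsection{Converting Any Test into an ART}

Fix a control level $x_0\in\mathcal X$. For a response model $f$, define the null model $f^0(\cdot\mid x,z)=f(\cdot\mid x_0,z)$. The experimenter can sample from $f^0$ without knowing $f$, by using $x_0$ whatever level the design requests.

For $R\subseteq\{0,1\}^m$, put $\Phi_R(o)=\one\{o\in R\}$ on strings $o$ of length $m$. On shorter strings define
\begin{equation}
\label{eq:dp}
\Phi_R(o)=\max_{p\in\{a,b\}}\{p\,\Phi_R(o1)+(1-p)\,\Phi_R(o0)\},\qquad
\chi_R(o)=\one\{\Phi_R(o1)\ge\Phi_R(o0)\},
\end{equation}
where $o0$ and $o1$ denote $o$ with one bit appended. Algorithm~\ref{alg:convert} treats a whole run of the competing test as one Bernoulli sample.

\begin{algorithm}[ht]
\textbf{Input:} An adaptive test $(A_t,\Psi)$ with $n$ samples, a control level $x_0$, and $m,\alpha,a,b$\;
Draw independent seeds $\omega_1,\dots,\omega_m$ for the test; these form the public seed\;
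Draw $R$ from an optimal solution in Definition~\ref{def:V}; this is the private seed\;
\For{$j=1,\dots,m$}{
Set $\xi_j=\chi_R(O_{1:j-1})$\;
\For{$t=1,\dots,n$}{
Compute $(x,z)=A_t(\omega_j,Y^j_{1:t-1})$\;
Observe a response $Y^j_t$ at $(x,z)$ if $\xi_j=1$, and at $(x_0,z)$ if $\xi_j=0$\;
}
Set $O_j=\Psi(\omega_j,Y^j_{1:n})$\;
}
\textbf{Output:} Reject if $O_{1:m}\in R$.
\caption{ART with control runs}
\label{alg:convert}
\end{algorithm}

\begin{theorem}[Power of the conversion]
\label{thm:upper}
Let $0\le a<b\le1$ and let $\cF$ be a class of response models. Suppose that an adaptive test with $n$ samples rejects with probability at least $b$ under $f$, and at most $a$ under $f^0$, for every $f\in\cF$. Then, for every $m\ge1$ and $\alpha\in(0,1)$, Algorithm~\ref{alg:convert} yields a level-$\alpha$ ART with $mn$ samples and power at least $V_m(\alpha;a,b)$ against every $f\in\cF$.
\end{theorem}

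\begin{remark}
The competing design may be deterministic, and it may violate Assumption~\ref{as:main}. The competing test need not be valid under all of $H_0$. The theorem therefore also applies to model-based tests, provided that their model contains each $f^0$.
\end{remark}

\subsection{Optimality of the Conversion}

Algorithm~\ref{alg:convert} looks wasteful, since it reduces $n$ samples to one bit. The next theorem shows that no general method does better.

\begin{theorem}[Lower bound for every ART]
\label{thm:lower}
Let $0<a<b<1$, let $m\ge0$ be an integer, and let $\eta>0$. There are a sample size $n$ and a nonempty finite class $\cF$ of response models, with $\mathcal X=\mathcal Y=\{0,1\}$ and finite $\mathcal Z$, such that the following hold.
\begin{enumerate}
\item[(i)] An exact conditional test of level $a$ with $n$ samples has power at least $b$ against every $f\in\cF$.
\item[(ii)] For every $\alpha\in(0,1)$, every level-$\alpha$ ART with at most $(m+1-\eta)n$ samples has power at most $V_m(\alpha;a,b)+\eta$ against some $f\in\cF$.
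\end{enumerate}
\end{theorem}

For example, take $a=\alpha=0.05$, $b=0.99$, $m=1$ and $\eta=0.01$. The exact conditional test has power at least $0.99$ with $n$ samples. By \eqref{eq:Vfacts}, every ART with at most $1.99n$ samples has worst-case power at most $0.11$.

Now fix $\alpha$ and $\beta$. For a nonempty class $\cF$, let $n_{\rm all}(\cF)$ be the smallest sample size of a valid level-$\alpha$ adaptive test with power at least $1-\beta$ throughout $\cF$. Define $n_{\rm cond}(\cF)$ and $n_{\rm ART}(\cF)$ in the same way for exact conditional tests and for ARTs.

\begin{theorem}[Exact price of the ART]
\label{thm:main}
For all $0<\alpha<1-\beta<1$,
\[
\sup_{\cF}\frac{n_{\rm ART}(\cF)}{n_{\rm all}(\cF)}=\sup_{\cF}\frac{n_{\rm ART}(\cF)}{n_{\rm cond}(\cF)}=\kappa(\alpha,\beta).
\]
Each supremum is over all spaces and classes for which the denominator is finite. Neither changes if we require binary $X$ and $Y$, finite $\mathcal Z$, and finite $\cF$.
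\end{theorem}

The proofs for this section are in Appendix~\ref{app:method}. The proof of Theorem~\ref{thm:lower} rests on the construction in Section~\ref{sec:hard}.

\section{ART in the Bernoulli Model}
\label{sec:bern}

Theorem~\ref{thm:main} reduces a question about all experiments to a question about two coins. As $\alpha\to0$, the benchmark becomes a binary channel that transmits $0$ without error and turns $1$ into $0$ with probability $\beta$. Its capacity in nats is
\[
C_\beta=\log\left\{1+(1-\beta)\beta^{\beta/(1-\beta)}\right\}.
\]

\begin{theorem}[Size of the factor]
\label{thm:kappa}
For fixed $\beta\in(0,1)$, as $\alpha\to0$,
\[
\kappa(\alpha,\beta)=\frac{\log(1/\alpha)}{C_\beta}+O\left(\sqrt{\log(1/\alpha)}\right).
\]
Moreover, $6\le\kappa(0.05,0.2)\le9$.
\end{theorem}

The proof is in Appendix~\ref{app:bern}. At power $0.8$ the leading term is about $2.33\log(1/\alpha)$. The worst-case cost of Assumption~\ref{as:main} is thus bounded at each level, but it is unbounded as the level decreases.

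\section{ART in a Factorial Experiment with Binary Responses}
\label{sec:hard}

We now construct the alternatives for Theorem~\ref{thm:lower}. The effect of $X$ is too well hidden to be detected directly. However, certain levels of $Z$ describe earlier responses, and the responses at these levels reveal something about the earlier values of $X$.

\subsection{The Response Models}

Fix $0<a<b<1$ and a power of two $M$ such that $aM$ is an integer. The other parameters are an integer $G\ge2$, a power of two $\ell\ge2$, a number $\theta>0$, and positive integers $J$ and $d$. A \emph{message} is an element $w$ of $\cW=\mathbb Z_M^\ell$, which we identify with a string of $K=\ell\log_2M$ bits. We write $w_{-r}$ for $w$ without its $r$th coordinate. We define a finitely supported prior $\Pi$ on response models with $\mathcal X=\mathcal Y=\{0,1\}$.

\paragraph{Signal levels.} Put
\[
T_1=1,\qquad T_{j+1}=T_j+4T_j^2,\qquad\lambda_j=\frac1{2T_j},\qquad p_j=\frac{\theta}{d\lambda_j^2},\qquad c=\theta\sum_{j=1}^J\lambda_j^{-2}.
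\]
We require that $d\ge4c$ and that $K$ divides $d$. In particular, $d$ is even. Let $\nu$ put mass $p_j$ on $\lambda_j$ for $j\le J$, and the remaining mass $1-c/d$ on $0$. Draw $\epsilon_1,\dots,\epsilon_d$ independently from $\nu$. The set $\mathcal Z$ contains the \emph{signal levels} $1,\dots,d$, at which
\[
\PP(Y=x\mid X=x,Z=i)=\frac{1+\epsilon_i}{2}.
\]
These are the only levels at which $X$ can have an effect.

Split the signal levels into $K$ groups of equal size. A \emph{record} is a string $\rho\in\{0,1\}^d$. Its \emph{decoded message} $D(\rho)\in\cW$ has $k$th bit
\[
\one\Big\{\sum_{i\text{ in group }k}\epsilon_i(2\rho_i-1)>0\Big\}.
\]

\paragraph{Boxes.} The remaining levels of $Z$ are organized into \emph{boxes}. A box has a \emph{password} and a \emph{content}, both binary strings. It contributes two kinds of level, at which the response is deterministic and does not depend on $X$.
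\begin{itemize}
\item At the \emph{password level} $(\text{box},j)$, the response is the $j$th bit of the password.
\item At the \emph{content level} $(\text{box},\pi,j)$, where $\pi$ is a string as long as the password, the response is the $j$th bit of the content if $\pi$ is the password. Otherwise it is $0$.
\end{itemize}
To \emph{read} a box, one visits all of its password levels and then visits its content levels with the password found. Under $\Pi$, the passwords are uniform and independent of each other and of everything else.

For each record $\rho$ there is a \emph{challenge box} with a password of length $d$. Its content $r(\rho)$ is uniform on $\{1,\dots,\ell\}$, independently across records and independently of $\epsilon$.

For each record $\rho$ and each $s\in\mathbb Z_M^{\ell-1}$ there is a \emph{verdict box} with a password of length $Gd$ and content $v(\rho,s)\in\mathbb Z_M$. Let $I=\{0,\dots,aM-1\}\subset\mathbb Z_M$ and
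\[
\Gamma_p=p\,\mathrm{Unif}(I)+(1-p)\,\mathrm{Unif}(\mathbb Z_M\setminus I).
\]
Note that $\Gamma_a$ is uniform on $\mathbb Z_M$. Given $\epsilon$ and the challenges, the verdicts are independent, with
\begin{equation}
\label{eq:verdict}
v(\rho,s)-D(\rho)_{r(\rho)}\sim
\begin{cases}
\Gamma_b&\text{if }s=D(\rho)_{-r(\rho)},\\
\Gamma_a&\text{otherwise.}
\end{cases}
\end{equation}

\subsection{An Exact Conditional Test}

Algorithm~\ref{alg:cond} uses
\begin{equation}
\label{eq:n}
n=(G+2)d+\log_2(\ell M)
\end{equation}
samples. It violates Assumption~\ref{as:main} through a single choice, that of the verdict box. Under $H_0$, a draw from the law of $\bX$ given $(\bZ,\bY)$ is obtained by redrawing the coordinate $W_r$ uniformly.

\begin{algorithm}[ht]
Draw a message $W$ uniformly from $\cW$\;
Visit each signal level once, setting $X$ to the $k$th bit of $W$ in group $k$, and let $\rho$ be the string of responses\;
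Read the challenge box of $\rho$ with $X=0$, and call the result $r$\;
Read the verdict box of $(\rho,W_{-r})$ with $X=0$, and call the result $v$\;
\textbf{Output:} Reject if $v-W_r\in I$.
\caption{A test in which $Z$ adapts to $X$}
\label{alg:cond}
\end{algorithm}

\subsection{Power Results}

Both results below are proved in Appendix~\ref{app:hard}.

\begin{proposition}[Power of the exact conditional test]
\label{prop:honest}
Algorithm~\ref{alg:cond} is an exact conditional test of level $a$. For every $\eta>0$,
\[
\Pi\{f:\text{its power against $f$ is less than }b-\eta\}\le\frac{2K^2}{\eta\theta J}+\frac{4(3/4)^d}{\eta^2}.
\]
\end{proposition}

\begin{proposition}[Power of every ART]
\label{prop:art}
For an integer $m\ge0$, put
\[
N=(m+1)(G-1)d,\qquad S=3(m+1)G,\qquad\delta=90\,\theta(m+1)G+\frac{4c}{\sqrt d}+\frac{4c^2}{d}.
\]
Every level-$\alpha$ ART with at most $N$ samples has $\Pi$-average power at most
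\begin{equation}
\label{eq:bound}
V_m(\alpha;a,b)+N2^{-d/2}+(S+1)\sqrt{2^{KS+1}\delta}+2(m+1)S\,a^{-m}\ell^{-1/6}.
\end{equation}
\end{proposition}

\subsection{Understanding why Adapting $Z$ Helps}

The following is only a guide to the proof. The effects $\epsilon_i$ are spread over $J$ widely separated scales. A decoder that knows them collects information from all scales, because $\EE\sum_i\epsilon_i^2=\theta J$. For an experimenter who does not know them, each sample is useful at essentially one scale. When $\theta$ is small and $\theta J$ is large, the message is decoded correctly, yet the responses at signal levels look like fair coins.

Evidence against $H_0$ must then come from verdict boxes, and each costs nearly $n$ samples. A verdict is informative only if $Z$ names all of the message except the challenged coordinate. Algorithm~\ref{alg:cond} simply copies those coordinates from $X$. An ART has to guess them without seeing $X$. It cannot confine its randomization to the challenged coordinate, because the challenge is learned after the record is made. In effect it must guess the whole message, and a verdict is one noisy bit about whether the guess was right. That is one sample from the Bernoulli model.

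\section{Concluding Remarks}
\label{sec:end}

We have shown that no change of design, resampling procedure or test can reduce the sample size of the best ART by more than the factor $\kappa(\alpha,\beta)$. Allowing $Z$ to adapt to $X$ already achieves this factor in the worst case.

Our results have three limitations. First, they concern the design stage. If the data have already been collected, Algorithm~\ref{alg:convert} is unavailable and the ART may have no power. Second, the alternatives of Section~\ref{sec:hard} are artificial and require enormous sample sizes. They rule out any better general guarantee, but they do not show a loss of this size in a normal means or logistic conjoint model. Third, our lower bound uses $Z$ in an essential way. We have not determined the worst-case factor when there are no other factors to condition on.

\appendix

\section{Proof of Results Presented in Section~\ref{sec:method}}
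\label{app:method}

\begin{proof}[Proof of Lemma~\ref{lem:seed}]
Given an ART, represent each kernel $h_t$ and $g_t$, and the final randomized decision, as a function of its arguments and an independent uniform variable. Append the variables for the $h_t$ to $U$, and let $\Xi$ consist of the others. By Assumption~\ref{as:main} and induction on $t$, $Z_t$ is a function of $(U,Y_{1:t-1})$. When $u$ and $\mathbf y$ are fixed, so is $\mathbf z$, and the sequence $(\chi_t(u,\Xi,y_{1:t-1}))_{t\le n}$ has the law of $\tilde\bX$. Thus \eqref{eq:level} gives \eqref{eq:twoseed}.

For the converse, fix $u$ and $\mathbf y$. Let $E_t$ be the event that $\chi_s(u,\Xi,y_{1:s-1})=x_s$ for all $s\le t$. Let $h_t$ be the point mass at $\zeta_t(u,y_{1:t-1})$, and set
\[
g_t(x_t\mid x_{1:t-1},z_{1:t},y_{1:t-1})=\PP(E_t\mid E_{t-1}),\qquad
\varphi(u,\mathbf x,\mathbf z,\mathbf y)=\PP\{\psi(u,\Xi,\mathbf y)=1\mid E_n\}.
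\]
These probabilities are over $\Xi$ only, and we define them arbitrarily when the condition has probability zero. The design satisfies Assumption~\ref{as:main}, and $\prod_tg_t=\PP(E_n)$. Hence
\[
\varphi\prod_tg_t=\PP\{E_n,\ \psi(u,\Xi,\mathbf y)=1\}.
\]
Summing over the finitely many possible $\mathbf x$ gives \eqref{eq:level}. Integrating against the response kernels as well shows that the rejection probabilities agree under every $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In Algorithm~\ref{alg:convert}, each level of $Z$ is a function of the public seed and the earlier responses. The string $O_{1:m}$ is a function of the public seed and all the responses. When these are fixed, $\PP(O_{1:m}\in R)\le\alpha$. The algorithm is therefore a two-seed procedure of level $\alpha$ whose private seed takes finitely many values, and Lemma~\ref{lem:seed} turns it into an ART.

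By backward induction in \eqref{eq:dp}, no assignment rule in the Bernoulli model reaches $R$ with probability greater than $\Phi_R(\emptyset)$. Hence $\EE\,\Phi_R(\emptyset)\ge V_m(\alpha;a,b)$.

Let $f\in\cF$, and condition on $R$ and $O_{1:j-1}$. If $\xi_j=1$, run $j$ is a fresh run of the competing test under $f$, so $O_j=1$ with probability at least $b$. If $\xi_j=0$, its responses are those of a fresh run under $f^0$, so $O_j=1$ with probability at most $a$. In both cases, \eqref{eq:dp} gives
\[
\EE\{\Phi_R(O_{1:j})\mid R,O_{1:j-1}\}\ge\Phi_R(O_{1:j-1}).
\]
The power is thus $\EE\,\Phi_R(O_{1:m})\ge\EE\,\Phi_R(\emptyset)\ge V_m(\alpha;a,b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\eta'>0$ with $(m+4)\eta'\le\eta$ and $b':=b+\eta'<1$. Choose a positive dyadic rational $a'\in[a-\eta',a]$. We apply the construction of Section~\ref{sec:hard} to $(a',b')$ and choose its parameters in the following order.
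\begin{enumerate}
\item Take $G\ge2$ with $3(m+1)/(G+2)<\eta$. This fixes $S$.
\item Take $\ell$ so large that the last term of \eqref{eq:bound} is at most $\eta'$. This fixes $K$.
\item Take $\theta$ so small that the third term of \eqref{eq:bound} is at most $\eta'$ whenever $\delta\le91\,\theta(m+1)G$.
\item Take $J$ with $2K^2/(\eta'\theta J)\le\eta'/2$. This fixes $c$.
\item Take a multiple $d\ge4c$ of $K$ so large that $\delta\le91\,\theta(m+1)G$, $N2^{-d/2}\le\eta'$, $4(3/4)^d/(\eta')^2\le\eta'/2$, and $N\ge(m+1-\eta)n$.
\end{enumerate}
The last inequality can be met because, by \eqref{eq:n}, $N/n\to m+1-3(m+1)/(G+2)$ as $d\to\infty$.

Let $\cF$ consist of the models in the support of $\Pi$ against which Algorithm~\ref{alg:cond} has power at least $b$. Proposition~\ref{prop:honest} gives (i), since $a'\le a$. It also gives $\Pi(\cF)\ge1-\eta'$, so conditioning $\Pi$ on $\cF$ changes any average power by at most $\eta'$. By Proposition~\ref{prop:art} and \eqref{eq:Vfacts}, every level-$\alpha$ ART with at most $N$ samples has average power under $\Pi(\cdot\mid\cF)$ at most
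\[
V_m(\alpha;a',b')+4\eta'\le V_m(\alpha;a,b)+(m+4)\eta'.
\]
This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\kappa=\kappa(\alpha,\beta)$. Every $f^0$ lies in $H_0$. Theorem~\ref{thm:upper} with $(a,b,m)=(\alpha,1-\beta,\kappa)$ therefore gives
\[
n_{\rm ART}(\cF)\le\kappa\,n_{\rm all}(\cF)\le\kappa\,n_{\rm cond}(\cF).
\]
Since $V_0=\alpha<1-\beta$, we have $\kappa\ge1$. Take any $0<\eta<1-\beta-V_{\kappa-1}(\alpha;\alpha,1-\beta)$. Theorem~\ref{thm:lower} with $m=\kappa-1$ gives a finite class, with binary $X$ and $Y$ and finite $\mathcal Z$, for which $n_{\rm all}\le n_{\rm cond}\le n$ and $n_{\rm ART}>(\kappa-\eta)n$. Let $\eta\to0$.
\end{proof}

\section{Proof of Results Presented in Section~\ref{sec:bern}}
\label{app:bern}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
Let $q$ be a distribution on $\{0,1\}$ with full support, and put
\[
\Lambda_m=\sum_{t=1}^m\log\frac{f(Y_t\mid X_t)}{q(Y_t)}.
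\]
For any two-seed procedure, $e^{\Lambda_m}$ is the likelihood ratio of $f$ against the null model with \textit{iid} responses from $q$. Under that null the responses are independent of the seeds, so the rejection probability is at most $\alpha$.

\emph{Asymptotics.} Write $b=1-\beta$, $C=C_\beta$ and $L=\log(1/\alpha)$. First consider the Bernoulli model with parameters $(0,b)$. Take $q(0)=e^{-C}$, so that $q(1)/q(0)=b\beta^{\beta/b}$. Substitution gives
\[
\sum_yf(y\mid x)\log\frac{f(y\mid x)}{q(y)}=C\qquad\text{for }x=0,1 .
\]
Under any design, $\Lambda_m-mC$ is therefore a martingale with bounded increments. Its variance is at most $\sigma^2m$, where $\sigma$ depends only on $\beta$. For a constant $k>1$, set $m_-=\lfloor(L-k\sqrt L)/C\rfloor$ and $m_+=\lceil(L+k\sqrt L)/C\rceil$.

A change of measure and Chebyshev's inequality bound the power of any ART with $m_-$ samples by
\[
\alpha e^{L-\sqrt L}+\PP(\Lambda_{m_-}>L-\sqrt L)\le e^{-\sqrt L}+\frac{\sigma^2}{C(k-1)^2}.
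\]
In the other direction, $q(1)<b$, so we may draw the $X_t$ independently with $\PP(X_t=1)=q(1)/b$. For every fixed $\mathbf y$, the resampled value of $e^{\Lambda_m}$ has mean $1$. By Markov's inequality, rejecting when $\Lambda_m\ge L$ satisfies \eqref{eq:level}. With $m_+$ samples and small $\alpha$, this test has power at least
\[
1-\frac{\sigma^2m_+}{k^2L}\ge1-\frac{2\sigma^2}{Ck^2}.
\]
For a large enough $k$ and all small $\alpha$, we obtain $V_{m_-}(\alpha;0,b)\le b/2$ and $V_{m_+}(\alpha;0,b)\ge(1+b)/2$. By \eqref{eq:Vfacts}, replacing $(0,b)$ by $(\alpha,b)$ changes these values by at most $m_+\alpha\to0$. Hence $m_-<\kappa\le m_+$ for small $\alpha$.

\emph{The bound $\kappa(0.05,0.2)\ge6$.} Let $(a,b)=(0.05,0.8)$ and $q(1)=0.425$. Then $\sum_yf(y\mid x)^2/q(y)<1.58$ for both values of $x$. The null second moment of $e^{\Lambda_5}$ is thus at most $1.58^5$. By the Cauchy--Schwarz inequality, $V_5\le(0.05\cdot1.58^5)^{1/2}<0.71$.

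\emph{The bound $\kappa(0.05,0.2)\le9$.} Let $X_1,\dots,X_9$ be fair coins. Reject if $\bX$ and $\bY$ disagree in at most one place. If they disagree in exactly two places, both with $Y_t=0$, reject with probability $\min\{1,15/\binom{n_0}2\}$, where $n_0$ is the number of zeros in $\bY$. For each $\mathbf y$, the resampled rejection probability is at most $(10+15)/512<0.05$. The pairs $(X_t,Y_t)=(0,0),(1,1),(1,0),(0,1)$ have probabilities $0.475$, $0.4$, $0.1$ and $0.025$. The power is therefore
\[
0.875^9+9(0.125)(0.875)^8+0.36\sum_{j=0}^7\binom7j0.475^j\,0.4^{7-j}\min\Big\{1,\frac{15}{\binom{j+2}2}\Big\}.
\]
The three terms exceed $0.300$, $0.386$ and $0.126$, so $V_9>0.81$.
\end{proof}

\section{Proof of Results Presented in Section~\ref{sec:hard}}
\label{app:hard}

\subsection{The Exact Conditional Test}

\begin{proof}[Proof of Proposition~\ref{prop:honest}]
Under $H_0$, the law of each response depends only on the current level of $Z$. Until $r$ has been read, these levels are functions of the earlier responses. The levels and responses up to that time, including $r$, are therefore independent of $W$. The later levels and responses depend on $W$ only through $W_{-r}$. Hence $W_r$ is uniform given $(\bZ,\bY)$, and the conditional rejection probability is $|I|/M=a$.

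For the power, let $B_i=1$ if the response at signal level $i$ equals $X$, and $B_i=-1$ otherwise. The $k$th bits of $D(\rho)$ and $W$ agree if $\sum_{i\text{ in group }k}\epsilon_iB_i>0$. After averaging over $\Pi$, the terms of this sum are independent. Each has mean and second moment equal to $\EE\epsilon_i^2=\theta J/d$. The sum thus has mean $\theta J/K$ and variance at most $\theta J/K$. Chebyshev's inequality and a union bound over the $K$ groups give
\[
\EE_\Pi\,\PP\{D(\rho)\ne W\mid\epsilon\}\le K^2/(\theta J).
\]

For each record $\rho$, let $E(\rho)$ be the indicator that $v(\rho,D(\rho)_{-r(\rho)})-D(\rho)_{r(\rho)}\in I$. Given $\epsilon$, these indicators are independent Bernoulli$(b)$ variables. Let $q_\epsilon$ be the law of the observed record given $\epsilon$. Since $\epsilon_i\le1/2$, we have $q_\epsilon(\rho)\le(3/4)^d$ for all $\rho$. The test rejects whenever $D(\rho)=W$ and $E(\rho)=1$, so its power is at least
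\[
\sum_\rho q_\epsilon(\rho)E(\rho)-\PP\{D(\rho)\ne W\mid\epsilon\}.
\]
Given $\epsilon$, the sum has mean $b$ and variance at most $(3/4)^d$. Apply Chebyshev's inequality to the sum and Markov's inequality to the last term, each with threshold $\eta/2$.
\end{proof}

\subsection{The Signal Levels Look like Fair Coins}

Regard signal level $i$ as a coin. A toss returns $B\in\{-1,1\}$ with $\PP(B=1)=(1+\epsilon_i)/2$, where $\epsilon\sim\nu^{\otimes d}$. A \emph{strategy} chooses each action from a seed and the results so far. Its \emph{transcript} consists of the seed and all results. In the proofs of the next two lemmas we condition on the seed, so the strategy is deterministic.

\begin{lemma}[Hidden effects]
\label{lem:hide}
For any strategy with at most $N'$ tosses, the total variation distance between the law of its transcript and the corresponding law for fair coins is at most
\[
\frac{45\,\theta N'}{d}+\frac{4c}{\sqrt d}+\frac{4c^2}{d}.
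\]
\end{lemma}

\begin{proof}
All probabilities and expectations in this proof are for fair coins. Let $B_{is}$ be the $s$th toss of coin $i$, and let $\tau_i$ be the total number of its tosses. Put $L_{ij}(k)=\prod_{s\le k}(1+\lambda_jB_{is})$. The likelihood ratio of the transcript is
\[
\mathcal L=\prod_{i=1}^d\Big[1+\sum_{j=1}^Jp_j\{L_{ij}(\tau_i)-1\}\Big].
\]
The total variation distance is $\EE(1-\mathcal L)_+\le\EE(-\log\mathcal L)_+$.

Let $\sigma_{ij}$ be the first $k$ with $L_{ij}(k)\ge3$. Let $H_{ij}$ be the indicator of $\sigma_{ij}\le\tau_i$, and put $\bar L_{ij}=L_{ij}(\tau_i\wedge\sigma_{ij})$. Since $\lambda_j\le1/2$, we have $0<\bar L_{ij}\le9/2$. Also $L_{ij}(\tau_i)\ge\bar L_{ij}(1-H_{ij})$, and the right side lies in $[0,3]$. Hence the $i$th factor of $\mathcal L$ is at least $1+u_i$, where
\[
u_i=\sum_jp_j\{\bar L_{ij}(1-H_{ij})-1\},\qquad|u_i|\le\frac{2c}{d}\le\frac12 .
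\]
Put $M_i=\sum_jp_j(\bar L_{ij}-1)$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
\begin{equation}
\label{eq:loglr}
\log\mathcal L\ge\sum_iM_i-\frac92\sum_{i,j}p_jH_{ij}-\frac{4c^2}{d}.
\end{equation}

Each $M_i$ is the final value of a mean-zero martingale indexed by the steps of the strategy. Only one of these martingales moves at each step, so they are orthogonal. Since $|M_i|\le4c/d$, we get $\EE|\sum_iM_i|\le4c/\sqrt d$.

It remains to bound $\EE H_{ij}$. Let $\Delta_{ij}$ be the expected number of tosses of coin $i$ whose index $s$ lies in $(T_j,T_{j+1}]$. These intervals are disjoint, so $\sum_{i,j}\Delta_{ij}\le N'$. Because $T_{j+1}-T_j=\lambda_j^{-2}$, Markov's inequality gives
\[
\PP(\tau_i>T_{j+1})\le\lambda_j^2\Delta_{ij}.
\]
For $k\le T_j$ we have $L_{ij}(k)\le e^{1/2}<2$. Thus, if $H_{ij}=1$ and $\tau_i\le T_{j+1}$, the increments of $L_{ij}$ with index in $(T_j,\tau_i\wedge\sigma_{ij}\wedge T_{j+1}]$ sum to at least $1$. These increments are martingale differences of size at most $3\lambda_j$. Their sum therefore has second moment at most $9\lambda_j^2\Delta_{ij}$. It follows that $\EE H_{ij}\le10\lambda_j^2\Delta_{ij}$, and so
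\[
\sum_{i,j}p_j\,\EE H_{ij}\le\frac{10\,\theta N'}{d}.
\]
Combining these bounds with \eqref{eq:loglr} proves the lemma.
\end{proof}

Decoded messages leak some information about $\epsilon$, so we need an extension. An \emph{inquiry} names a function $F$ with values in $\cW$ and receives the answer $F(\epsilon)$. Given a transcript of tosses and inquiries, the posterior of $\epsilon$ is proportional to
\begin{equation}
\label{eq:post}
\nu^{\otimes d}(\epsilon)\prod_{\text{tosses }(i,B)}(1+\epsilon_iB)\prod_{\text{inquiries }(F,w)}\one\{F(\epsilon)=w\}.
\end{equation}
This expression involves the seed only through the tosses and inquiries already made.

\begin{lemma}[Hidden effects with inquiries]
\label{lem:leak}
Let $N,S,\delta$ be as in Proposition~\ref{prop:art}. Consider a strategy that makes at most $N$ tosses and at most $S$ inquiries, whatever results it receives. Let $P$ be the law of its transcript. Let $Q$ be the law when all tosses are fair and each inquiry $F$ is answered by $F(\epsilon')$, with $\epsilon'$ drawn afresh from \eqref{eq:post}. Then the total variation distance between $P$ and $Q$ is at most $(S+1)\sqrt{2|\cW|^S\delta}$.
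\end{lemma}

\begin{proof}
The law $Q$ is well defined, because each answer comes from an $\epsilon'$ consistent with all earlier answers and the toss factors in \eqref{eq:post} are positive.

Add dummy inquiries at the end, so that there are exactly $S$. They split the tosses into phases $0,\dots,S$. Let $H_k$ be the transcript at the start of phase $k$. Given the past, an answer has the same law under $P$ and $Q$. Coupling phase by phase bounds the distance by $\sum_{k=0}^S\EE_P\,t_k(H_k)$, where $t_k(H)$ is the total variation distance between the two conditional laws of phase $k$ given $H_k=H$.

Fix $k$. For each $H$, choose a set $A_H$ of outcomes of phase $k$ with $t_k(H)=P(A_H\mid H)-q_H$, where $q_H$ is the probability of $A_H$ for fair coins. Take $A_H=\emptyset$ if $H$ is impossible under $P$. Let $g(\epsilon,H)$ be the probability of $A_H$ when phase $k$ is run from $H$ with biases $\epsilon$, minus $q_H$. Then
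\[
\EE_P\,t_k(H_k)=\EE_P\,g(\epsilon,H_k)\le\{\EE_P\,g(\epsilon,H_k)^2\}^{1/2}.
\]

For $\mathbf w\in\cW^k$, let $P^{\mathbf w}$ be the law of $(\epsilon,H_k)$ when the coins have biases $\epsilon\sim\nu^{\otimes d}$ but the inquiries receive the fixed answers $\mathbf w$. If $H$ contains the answers $\mathbf w$, then $P(\epsilon,H)$ equals either $P^{\mathbf w}(\epsilon,H)$ or $0$. Therefore
\[
\EE_P\,g^2\le\sum_{\mathbf w\in\cW^k}\EE_{P^{\mathbf w}}\,g^2 .
\]

Now fix $\mathbf w$. Run the strategy with these answers up to $H=H_k$, and then run phase $k$ twice from $H$ with fresh tosses. This is a strategy with no inquiries and at most $2N$ tosses. Let $I_1$ and $I_2$ indicate that the two runs fall in $A_H$, and consider $(I_1-q_H)(I_2-q_H)\in[-1,1]$. The two runs are independent given $(\epsilon,H)$. The product therefore has mean $\EE_{P^{\mathbf w}}g^2$ under the prior, and mean $0$ for fair coins. Lemma~\ref{lem:hide} with $N'=2N$ gives $\EE_{P^{\mathbf w}}g^2\le2\delta$. Hence $\EE_P\,t_k(H_k)\le(2|\cW|^S\delta)^{1/2}$. Summing over $k$ proves the lemma.
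\end{proof}

\subsection{Reduction to the Bernoulli Model}

\begin{proof}[Proof of Proposition~\ref{prop:art}]
Put the ART in two-seed form. It suffices to prove the bound for each value $u$ of the public seed. We fix $u$, so that $Z_t$ is a function of $Y_{1:t-1}$. Let Experiment~0 be the ART run against $f\sim\Pi$. We modify it three times and bound the change in rejection probability each time.

Say that a box \emph{opens} immediately after the step at which the number of its unvisited password levels falls to $d/2$. Opening a verdict box takes at least $(G-1/2)d$ samples, so at most $m$ verdict boxes open. Opening a challenge box takes at least $d/2$ samples, so at most $2(m+1)G$ challenge boxes open. Say that a record is \emph{activated} when its challenge box or one of its verdict boxes first opens. At most $S$ records are activated. These counts hold for every sequence of responses.

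\medskip\noindent
\emph{Step 1: closed boxes reveal no content.} In Experiment~1, every content level of a box that has not opened returns $0$. Run Experiments~0 and~1 with the same randomness. They agree until a content level of an unopened box is visited with the correct password. In Experiment~1, an unopened box has more than $d/2$ unvisited password bits, and these are uniform given the history. The rejection probabilities therefore differ by at most $N2^{-d/2}$.

In Experiment~1, the content of a box has no influence before the box opens. We may thus draw all passwords at the start and generate the rest as it is needed:
\begin{enumerate}
\item[(a)] At signal level $i$, toss coin $i$. Set $Y_t=X_t$ if $B=1$, and $Y_t=1-X_t$ otherwise.
\item[(b)] When the $k$th record $\rho_k$ is activated, obtain $D_k=D(\rho_k)$ by an inquiry. Then draw its challenge $r_k$ uniformly.
\item[(c)] When a verdict box $(\rho_k,s)$ opens, first carry out (b) if needed. Then draw its content from \eqref{eq:verdict}, using $D_k$ and $r_k$.
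\end{enumerate}
The responses at password and content levels are determined by the passwords and the contents drawn so far.

\medskip\noindent
\emph{Step 2: signal levels return fair coins.} The description above is a strategy to which Lemma~\ref{lem:leak} applies. Its seed consists of $\Xi$, the passwords, and the randomness for the challenges and verdicts. Let Experiment~2 be the corresponding law $Q$. Since $|\cW|=2^K$, the rejection probability changes by at most $(S+1)\sqrt{2^{KS+1}\delta}$.

In Experiment~2, a response at a signal level is a fair bit, independent of the past and of $X_t$. We may therefore take these responses from a list of fair bits drawn in advance, and compute each $B$ from $(X_t,Y_t)$. Let $\Xi^+$ consist of $\Xi$ and independent uniform variables used for the draws from \eqref{eq:post}. The values of $X$, the tosses and the activated records are functions of $\Xi$ and the responses. By induction on $k$,
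\begin{equation}
\label{eq:key}
D_k\text{ is a function of }\Xi^+\text{ and the responses up to the activation of }\rho_k .
\end{equation}
Call the responses, challenges and verdicts generated so far the \emph{public history}. The only rule through which $\Xi^+$ now affects the public history is (c).

\medskip\noindent
\emph{Step 3: each verdict tests one message.} Let $\mu_k$ be the law of the function in \eqref{eq:key} when the responses are held fixed and $\Xi^+$ is redrawn from its original distribution. Thus $\mu_k$ is determined by the public history before $r_k$ is drawn. Call a message $w$ \emph{heavy} for $\rho_k$ if $\mu_k(w)\ge\ell^{-1/3}$, and \emph{light} otherwise. Each record has at most $\ell^{1/3}$ heavy messages.

When a verdict box $(\rho_k,s)$ opens, let $w^*$ be the lexicographically first heavy message with $w^*_{-r_k}=s$. If there is none, let $w^*$ be the first message with $w^*_{-r_k}=s$. In either case $w^*$ is determined by the public history. Experiment~3 replaces (c) by the following rule.
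\begin{enumerate}
\item[(c$'$)] At the $j$th opening of a verdict box, put $\xi_j=\one\{D_k=w^*\}$. Draw $O_j$ from Bernoulli$(b)$ if $\xi_j=1$, and from Bernoulli$(a)$ otherwise. The verdict is $w^*_{r_k}$ plus a uniform element of $I$ if $O_j=1$, and $w^*_{r_k}$ plus a uniform element of $\mathbb Z_M\setminus I$ if $O_j=0$.
\end{enumerate}
If $D_k=w^*$, rules (c) and (c$'$) both give $(D_k)_{r_k}$ plus a draw from $\Gamma_b$. If $(D_k)_{-r_k}\ne s$, both give a uniform verdict. Call the remaining case, in which $(D_k)_{-r_k}=s$ and $D_k\ne w^*$, a \emph{miss}. Experiments~2 and~3 can be coupled to agree until the first miss. Their rejection probabilities thus differ by at most the probability of a miss in Experiment~3.

To bound this probability, let $P^\circ$ be the law of Experiment~3 when every $O_j$ is instead drawn from Bernoulli$(a)$. The law of Experiment~3 has density at most $(b/a)^m\le a^{-m}$ with respect to $P^\circ$. Under $P^\circ$, the entire public history is independent of $\Xi^+$. By \eqref{eq:key}, $D_k$ then has law $\mu_k$ given the entire public history. We consider two kinds of miss.

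First suppose that $D_k$ is heavy. Then $w^*$ is also heavy, so two distinct heavy messages agree outside coordinate $r_k$. For a fixed pair of distinct messages, this holds for at most one value of $r_k$. Since $r_k$ is uniform given $\mu_k$, the $P^\circ$-probability of such a miss is at most $S\ell^{2/3}/\ell=S\ell^{-1/3}$.

Now suppose that $D_k$ is light. Put
\[
\gamma_k=\max_s\ \mu_k\{w:\ w\text{ is light and }w_{-r_k}=s\},
\]
with $\gamma_k=0$ if fewer than $k$ records are activated. Given the public history, the probability of a miss of this kind is at most $m\sum_k\gamma_k$. Moreover, $\gamma_k^2$ is at most the probability that two independent draws from $\mu_k$ are both light and agree outside $r_k$. The draws are light and equal with probability at most $\ell^{-1/3}$. Averaged over $r_k$, they are distinct and agree outside $r_k$ with probability at most $1/\ell$. Hence $\EE_{P^\circ}\gamma_k^2\le2\ell^{-1/3}$, and the $P^\circ$-probability of such a miss is at most $\sqrt2\,mS\ell^{-1/6}$.

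The probability of a miss in Experiment~3 is therefore at most $2(m+1)S\,a^{-m}\ell^{-1/6}$.

\medskip\noindent
\emph{Step 4: Experiment~3 is a Bernoulli experiment.} Draw the challenges and the uniform elements for (c$'$) in advance. Condition on them, on the list of fair bits, and on the passwords. All of these are independent of $\Xi^+$. If fewer than $m$ verdict boxes open, add dummy rounds with $\xi_j=0$ at the end.

The public history up to the $j$th opening of a verdict box is now a function of $O_{1:j-1}$, and the whole response sequence is a function $\mathbf y(O_{1:m})$. By \eqref{eq:key}, $\xi_j$ is a function of $\Xi^+$ and $O_{1:j-1}$. Thus $\Xi^+$ selects an assignment rule for the Bernoulli model with parameters $(a,b)$, in which the $\xi_j$ are the assignments and the $O_j$ are the responses. It also selects the rejection set
\[
R=\{o\in\{0,1\}^m:\ \psi(u,\Xi,\mathbf y(o))=1\}.
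\]
By \eqref{eq:twoseed}, $\PP(o\in R)\le\alpha$ for every fixed $o$. The rejection probability in Experiment~3 is therefore at most $V_m(\alpha;a,b)$. Adding the errors from Steps~1--3 gives \eqref{eq:bound}.
\end{proof}

\end{document}
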